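# Minimax estimation in quantile mixed models on balanced phylogenies with unknown individual error laws

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the linear quantile mixed model in which Gaussian random effects are correlated along a known phylogeny and each of the $N$ measurements has its own unknown error law. The errors are independent of each other and of the random effects. They have $\tau$-quantile zero, a density bounded below near zero, and a distribution function in a Hölder ball of order $s\ge2$. No moment is required. We consider balanced trees with Grafen's branch lengths of exponent $\rho$, bounded and locally nondegenerate covariates, and few measurements per individual (one is enough). The minimax risk for the between-individual variance, taken in a fixed interval, is shown to be of exact order
$$N^{-1/(2+2\rho)}+\big(N^{\rho/(1+\rho)}\log N\big)^{-s/(1+2\rho)},$$
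and that for the regression slopes of exact order $N^{-1/2}+(N^{\rho/(1+\rho)}\log N)^{-s/2}$. The rates of the Gaussian model are therefore attainable if and only if $2(s-1)\rho\ge1$ for the variance and $(s-1)\rho\ge1$ for the slopes. In these ranges our studentized estimators are asymptotically normal. In contrast, when the covariance matrix of the random effects has bounded diagonal and eigenvalues bounded below, and the numbers of measurements per individual are bounded, only logarithmic rates are possible.

**Keywords:** Linear Quantile Mixed Models, Heteroscedasticity, Variance Components, Phylogenetic Regression, Minimax Rates

## 1 Introduction

In this article, we determine how well the variability between related individuals can be separated from the variability within them, when a single quantile is all that fixes the location of each error.

Quantile regression (Koenker and Bassett (1978)) was extended to grouped data through fixed effects by Koenker (2004). Geraci and Bottai (2007, 2014) introduced random effects, with the asymmetric Laplace density as a working likelihood. The consistency of this approach is studied in Weidenhammer (2017) and its bias in small groups in Battagliola et al. (2022).

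To describe the diets of coral reef fish, Alcaraz, Durrieu and Poterie (2024) added two features. Each species has its own scale $\sigma_i$, and the random effects have covariance $\phi\Sigma$, with $\Sigma$ built from a phylogeny after Grafen (1989). Their theory keeps the number of species fixed and does not cover $\phi$. They report that within-species and between-species variability can be hard to tell apart, and they ask for a framework in which $\phi$ is estimated jointly with the other parameters.

We answer this question for balanced trees, without the Laplace assumption. Every measurement may have its own scale and its own shape. We obtain matching upper and lower bounds for $\phi$ and for the slopes, logarithmic factors included. Correlation turns out to help: with boundedly many measurements per individual, independent effects allow only logarithmic rates, whereas a finely resolved phylogeny allows polynomial ones.

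The closest work falls into two groups. The first concerns models for the mean. Ané (2008) gives the asymptotic theory of regression on a tree without measurement error, and Ives et al. (2007) incorporate within-species variation. Gloter and Jacod (2001) obtain the rate $N^{-1/4}$ for the variance of a noisy Brownian motion, the analogue of our Gaussian rate at $\rho=1$. In these models the errors are centered, so local averages are unbiased. In ours a local quantile has an unknown bias, which can vary along the tree and imitate a random effect.

The second group concerns quantiles for independent individuals. Galvao et al. (2020) prove unbiased asymptotic normality of the slopes when the number of measurements per individual exceeds the number of individuals by logarithmic factors. Chiang and Wu (2026) and Arellano et al. (2026) study the leading bias and its correction. The preprint arXiv:2612.35086 gives minimax rates for means and covariances of individual quantile functions. These results rest on replication within individuals. To our knowledge, no minimax rate was available for a quantile model with phylogenetic random effects.

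Our estimator divides a power series by independent copies of an estimating equation. It combines the linearization of Carleman (1932), the imaginary noise of Stefanski (1989), smoothed signs (Horowitz (1998)) and the contrasts of Felsenstein (1985). Its purpose is that of the higher-order corrections of Robins et al. (2008) and Bonhomme et al. (2024). The lower bounds use oscillating perturbations, as in Fan (1991), and moment matching, as in Lepski et al. (1999). Here the data can reveal the oscillation, so we hide only its phase, and the matched moments are those of random singular matrices.

Section 2 contains the model, the theorems, their proofs and the algorithm. Section 3 applies them to Grafen's covariance, and Section 4 discusses their limits. Four lemmas are proved in the supplementary material.

## 2 Model and estimation

### 2.1 Quantile regression with phylogenetic random effects

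Individual $i\in\{1,\dots,n\}$ is measured $n_i\ge1$ times, and $N=\sum_i n_i$. The model is
$$Y_{ij}=\beta_0+X_{ij}^t\beta+\nu_i+\epsilon_{ij},\qquad \nu\sim\mathcal N(0,\phi\Sigma),\tag{1}$$
with deterministic covariates $X_{ij}\in\mathbb R^p$, $p\ge0$. We take $\phi\in[1,2]$ for definiteness. We index measurements by $a=(i,j)$ and write $x_a=(1,X_a^t)^t\in\mathbb R^d$, where $d=p+1$.

The individuals are the leaves of a known rooted tree whose internal nodes have at least two daughters. A node $v$ has height $h_v$, equal to $0$ at the leaves and $1$ at the root. We set $\Sigma_{ii'}=1-h_v$, where $v$ is the last common ancestor of $i$ and $i'$.

Equivalently, each edge of length $\ell$ carries an independent $\mathcal N(0,\ph\ell)$ increment, and $\nu(v)$ is the sum of the increments above $v$. The *clade* of $v$ is the subtree below $v$, its *stem* is the edge just above $v$, and $N_v$ is its number of measurements.

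### 2.2 Theoretical results

Fix $\tau\in(0,1)$, $s\ge2$, $\rho>0$, $B\ge2$ and a constant $A\ge A_0(s,\tau)$, where $A_0$ is large enough for the two reference laws used in Section 2.3. Put
$$k=N^{\rho/(1+\rho)},\qquad \delta=k^{-1/2},\qquad L=\log N.$$
Note that $(k/N)^\rho=\delta^2$. The constants $c,C>0$ depend only on $(\tau,s,\rho,p,A,B)$, and $N$ exceeds a threshold depending on the same quantities.

**A1.** The errors are independent of each other and of $\nu$. The distribution function $F_a$ of $\epsilon_a$ satisfies $F_a(0)=\tau$, and its density satisfies $f_a\ge1/A$ on $[-1/A,1/A]$. The derivatives of $F_a$ up to order $\lceil s\rceil-1$ are bounded by $A$, and the last one is Hölder with exponent $s-\lceil s\rceil+1$ and constant $A$.

**A2.** For every internal node $v$ and every daughter $v'$ of $v$,
$$N_{v'}\ge N_v/B,\qquad h_{v'}\le(1-1/B)h_v,\qquad 1/B\le h_v/(N_v/N)^\rho\le B.$$

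**A3.** We have $n_i\le k/B$ for all $i$.

**A4.** We have $|x_a|\le B$. In every clade with at least $k/B^2$ measurements, the average of $x_ax_a^t$ has eigenvalues at least $1/B$.

For $s=2$, (A1) asks for a Lipschitz density. Assumption (A2) describes a balanced tree with Grafen's heights, and (A3) allows $n_i=1$.

For a given tree and design, define
$$\mathcal R_\phi=\inf_{\hat\phi}\sup\mathbb E\min(1,|\hat\phi-\phi|),\qquad \mathcal R_\beta=\inf_{\hat\beta}\sup\mathbb E\min(1,|\hat\beta-\beta|).$$
The suprema run over $\beta_0$, $\beta$, $\phi$ and all error laws satisfying (A1). Estimators may be randomized.

**Theorem 1.** *Under (A1) to (A4), we have $c\,r_\phi\le\mathcal R_\phi\le C\,r_\phi$, where*
$$r_\phi=N^{-1/(2+2\rho)}+(kL)^{-s/(1+2\rho)}.$$

**Theorem 2.** *Under (A1) to (A4), with $p\ge1$, we have $c\,r_\beta\le\mathcal R_\beta\le C\,r_\beta$, where*
$$r_\beta=N^{-1/2}+(kL)^{-s/2}.$$

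The first term of each rate is the minimax rate for Gaussian errors of known variance. Indeed, we prove these terms to be lower bounds with such errors, which also satisfy (A1) for every $s$.

**Theorem 3.** *Assume (A1) to (A4). If $2(s-1)\rho\ge1$, there are statistics $\bar\phi$ and $\hat s_\phi=O_P(N^{-1/(2+2\rho)})$ such that*
$$(\bar\phi-\phi)/\hat s_\phi\xrightarrow{\mathcal D}\mathcal N(0,1).$$
*If $(s-1)\rho\ge1$, then for each slope $\beta_l$ there are statistics $\hat\beta_l$ and $\hat s_l=O_P(N^{-1/2})$ such that*
$$(\hat\beta_l-\beta_l)/\hat s_l\xrightarrow{\mathcal D}\mathcal N(0,1).$$
*Both limits are uniform over the parameters and the error laws.*

The last result needs no tree and covers independent random effects.

**Theorem 4.** *In model (1) under (A1), let $\Sigma$ be any covariance matrix with diagonal entries at most $1$ and eigenvalues at least $1/B$. Suppose that $n_i\le B$ and $|x_a|\le B$. Then $\mathcal R_\phi\ge cL^{-4s-1}$ and, if $p\ge1$, $\mathcal R_\beta\ge cL^{-2s}$.*

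### 2.3 Proofs

For $k\le m<N$, let $\mathcal C(m)$ be the set of maximal clades with at most $m$ measurements. By (A2) and (A3), these clades partition the measurements and each contains more than $m/B$ of them. Their heights and their stem lengths are of order $(m/N)^\rho$.

We call the elements of $\mathcal C(k)$ *cells*. In a cell, sampling noise and phylogenetic variation both have order $\delta$. For a node $v$, write $\theta_v=(\beta_0+\nu(v),\beta^t)^t$.

**Lemma 1.** *Take a cell with root $o$, a unit vector $\lambda\in\mathbb R^d$ and a trial value $\phi'\in[1,2]$. Let $\hat\theta$ be the statistic of Section 2.4. Then $\hat\theta-\lambda^t\theta_o$ depends only on the increments below $o$, the errors in the cell and auxiliary noise. With probability at least $1-N^{-3}$, it equals a function $\Delta$ of the same variables satisfying*
$$|\mathbb E\Delta|\le C(kL)^{-s/2}+C|\phi'-\phi|\delta^{4/3},\qquad \mathbb E\Delta^8\le C\delta^8,\qquad \operatorname{Var}\Delta\ge c\delta^2.$$

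#### Upper bound in Theorem 1

Set
$$M=\min\{N/(2B^2k),\,(kL)^{2s/(1+2\rho)}\},$$
so that $M^\rho(kL)^{-s}\le M^{-1/2}\le Cr_\phi$. We use the clades of $\mathcal C(N/M)$ lying under the first daughter of the root. There are at least $M/B$ of them.

In such a clade, each daughter contains at least two cells. Choose cells $1,2$ in one daughter and cells $3,4$ in another, with roots $o_1,\dots,o_4$. Let $\ell$ be the length shared by the paths from $o_1$ to $o_3$ and from $o_2$ to $o_4$. Both $\ell$ and the lengths of these paths are of order $M^{-\rho}\ge\delta^2$. With $\lambda=(1,0,\dots,0)^t$, form
$$W=(\hat\theta_1-\hat\theta_3)(\hat\theta_2-\hat\theta_4)/\ell.$$
Outside an event of probability $4N^{-3}$, this equals
$$\widetilde W=\big(\nu(o_1)-\nu(o_3)+\Delta_1-\Delta_3\big)\big(\nu(o_2)-\nu(o_4)+\Delta_2-\Delta_4\big)/\ell.$$
The four $\Delta$'s are independent of each other and of the two Gaussian contrasts, which are centered with covariance $\phi\ell$. Hence only products of biases enter the mean, and Lemma 1 gives
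$$|\mathbb E\widetilde W-\phi|\le CM^\rho(kL)^{-s}+C\delta^{2/3}|\phi'-\phi|,\qquad \mathbb E\widetilde W^4\le C.\tag{2}$$
For fixed $\phi'$, distinct clades give independent variables.

Split the clades into $T$ nearly equal batches, where $T$ is a constant with $\delta^{2(T-1)/3}\le1/N$. Start from $\phi_0=1$. Let $\bar\phi_j$ be the mean of $W$ over batch $j$, computed with $\phi'=\phi_{j-1}$, and let $\phi_j$ be its projection on $[1,2]$. Conditioning on the earlier batches, we obtain from (2)
$$\mathbb E|\phi_j-\phi|\le Cr_\phi+C\delta^{2/3}\,\mathbb E|\phi_{j-1}-\phi|.$$
Thus both $\phi_{T-1}$ and $\hat\phi=\phi_T$ have risk at most $Cr_\phi$. ∎

#### Upper bound in Theorem 2

Let $\lambda$ select the slope $\beta_l$, and let $\hat\beta_l$ be the mean of $\hat\theta$ over the cells under the second daughter of the root, with $\phi'=\hat\phi$. Given $\hat\phi$, these are independent, and their number is of order $N/k$. By Lemma 1, the risk is at most
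$$C\big(N^{-1/2}+(kL)^{-s/2}+\delta^{4/3}r_\phi\big).$$
The quantity $(kL)^{-s/(1+2\rho)}$ is a weighted geometric mean of $(k/N)^{1/2}$ and $k(kL)^{-s}$. Hence $\delta r_\phi\le Cr_\beta$, and the last term above is $o(r_\beta)$. ∎

#### Proof of Theorem 3

Take $\bar\phi=\bar\phi_T$ and $\hat\beta_l$ as above, with the usual standard errors of a sample mean, and condition on the trial value.

If $2(s-1)\rho\ge1$, then $M\asymp N/k$ and $M^{\rho+1/2}(kL)^{-s}\le CL^{-s}$. The bias in (2) is therefore $o_P(M^{-1/2})$. Let $Z$ be the standardized increment along the shared path. Then $\operatorname{Cov}(\widetilde W,Z^2)=2\phi$, so $\operatorname{Var}\widetilde W\ge2$.

If $(s-1)\rho\ge1$, the bias of $\Delta$ is likewise $o_P(N^{-1/2})$, and $\operatorname{Var}(\Delta/\delta)\ge c$.

In both cases we average independent variables with bounded fourth moments, variances bounded below and negligible biases. Lyapunov's theorem and Chebyshev's inequality for the sample variance conclude the proof. ∎

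#### The Gaussian lower bounds

We use the method of two fuzzy hypotheses (Tsybakov (2009)). If two priors give the target values $\eta\le1$ apart, and the resulting laws of the data are within $1/2$ in total variation, then the minimax risk is at least $\eta/4$.

Take Gaussian errors with unit variance and $\tau$-quantile zero. Moving a slope by $cN^{-1/2}$ gives a Kullback–Leibler divergence at most $c^2B^2$, so $\mathcal R_\beta\ge cN^{-1/2}$.

Next, consider the $N\times N$ covariance matrix of the random effects at $\phi=1$, with eigenvalues $\mu_j$. Its part coming from edges above the cells has rank at most $CN/k$. The remaining part has trace at most $CN\delta^2=CN/k$. By Weyl's inequalities, the divergence between $\phi=1+\eta$ and $\phi=1$ is at most
$$\eta^2\sum_j\min(1,\mu_j)\le C\eta^2N/k.$$
Hence $\mathcal R_\phi\ge c(k/N)^{1/2}=cN^{-1/(2+2\rho)}$.

#### Error laws with a hidden phase

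**Lemma 2.** *Consider at most $k$ densities $p_a(\cdot\,;u)$ depending smoothly on a real parameter $u$. Suppose that $|\partial_u^ip_a|\le\alpha^i(i!)^2p_a$ for $1\le i\le j$, and that $k\ge j^3$. Then their joint density satisfies*
$$\Big\|\partial_u^j\prod_ap_a\Big\|_1\le(4\alpha\sqrt{jk})^j.$$

For $v\in\mathbb R^t$ and a positive definite matrix $\Omega$, let $\Gamma(\Omega,v)$ be the covariance matrix of $(\langle\xi,v\rangle,\xi)$ when $\xi\sim\mathcal N(0,\Omega)$. This matrix is singular. Let $E=\operatorname{diag}(1,0,\dots,0)$.

**Lemma 3.** *For each integer $t\ge1$, there are matrices $\Gamma_j=\Gamma(\Omega_j,v_j)$ and probabilities $\pi_j$, $1\le j\le r$, such that*
$$\sum_j\pi_jP(\Gamma_j)=\frac1r\sum_jP(\Gamma_j+E)$$
*for every polynomial $P$ of degree at most $t$ in the matrix entries.*

Fix $t$ and append the vectors $v_{r+1}=0$ and $v_{r+2}=(1,0,\dots,0)$. Choose distinct points $\psi_j$ of the circle and smooth $2\pi$-periodic functions $S_0:\mathbb R\to\mathbb R$ and $S:\mathbb R\to\mathbb R^t$ such that, for all small $y$,
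$$S_0(\psi_j+y)=y,\qquad S(\psi_j+y)=v_j.$$

Let $\chi:\mathbb R\to[0,1]$ be a Gevrey cutoff, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$, with $|\chi^{(i)}|\le C^i(i!)^2$. Let $g$ be the density proportional to $\chi(x/2)+(1-\chi(x/2))c_\pm e^{-|x|}$. The positive constants $c_\pm$, one for each half-line, are chosen so that its distribution function satisfies $G(0)=\tau$. Then $g$ equals a constant $\gamma$ on $[-2,2]$, and $|g^{(i)}|\le C^i(i!)^2g$.

Set $\omega=C_0\sqrt{kL}$, $b=c_1\omega^{-s}$ and $\gamma'=\gamma+b\omega$. For $|\xi|\le b$, define
$$H(x;\xi,\vartheta)=G(x)+\chi(x)\big\{bS_0(\omega x+\vartheta)+\gamma'\langle\xi,S(\omega x+\vartheta)\rangle\big\}.$$
Since $b\omega\to0$, this is a distribution function whose density lies between $g/2$ and $2g$. For small $c_1$, the perturbation of $G$ has Hölder norm of order $s$ at most $1$.

Given an index $j$ and an *offset* $|\mu^*|\le c_2b$, with $c_2$ small, put
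$$\vartheta=\psi_j+\gamma'\mu^*/b,\qquad \mu=\mu^*+\langle\xi,v_j\rangle.\tag{3}$$
For $|x|\le c/\omega$ we then have exactly $H(x;\xi,\vartheta)=\tau+\gamma'(x+\mu)$. Since $|\mu|\le Cb=o(1/\omega)$, the $\tau$-quantile of $H$ is $-\mu$. Consequently,
$$\epsilon=\mu+\epsilon',\quad \epsilon'\sim H(\cdot\,;\xi,\vartheta),\quad\text{satisfies (A1).}\tag{4}$$

**Lemma 4.** *Let $k\ge\lceil5L\rceil^3$, and let $U$ be a centered Gaussian variable with variance at least $c/k$. Take at most $k$ variables $\epsilon'_a\sim H(\cdot\,;\xi_a,\vartheta)$, independent of each other and of $U$, with $|\xi_a|\le b$. If $C_0$ is large enough, the law of $(U+\epsilon'_a)_a$ is within $N^{-4}$ in total variation of its average over $\vartheta\in[0,2\pi]$.*

We apply this to each cell, taking for $U$ the increment on its stem and conditioning on the other increments and on the error laws. At a total cost of $N^{-3}$, *the phases in $H$ may be replaced by independent uniform phases, one per cell, while the shifts $\mu$ are kept unchanged.*

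#### Lower bound in Theorem 2

Take $t=1$, $\mu^*=0$ and $\xi_a=bX_{a1}/B$. Under the first hypothesis, use $j=r+1$ and $\beta_1=b/B$. Under the second, use $j=r+2$ and $\beta_1=0$. By (3), the values $X_{a1}\beta_1+\mu_a$ are the same in both cases, so the two models differ only in their phases. Their distance is at most $2N^{-3}$, and $\mathcal R_\beta\ge cb\ge c(kL)^{-s/2}$. ∎

#### Lower bound in Theorem 1

The Gaussian bound suffices unless $2(s-1)\rho<1$, which we now assume. Since $s\ge2$, this implies $s>1+2\rho$. Set
$$\eta=c_3\,\omega^{-2s/(1+2\rho)},\qquad M=c_4\eta^{-2}.$$
Both $\eta k$ and $Mk/N$ are bounded by negative powers of $N$. Fix $t$ so large that $(L^2\eta k)^{t+1}=O(N^{-3})$.

Call an edge *inner* if it lies in a cell, *upper* if it lies in no clade of $\mathcal C(N/M)$, and *middle* otherwise. We compare $\phi=1$ with $\phi=1+\eta$. The upper edges are too few to reveal the difference. The offsets will imitate it on the middle edges, and the amplitudes $\xi_a$ on the inner ones.

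*The two priors.* For a cell with root $o$, let $K$ be the covariance matrix of $(\nu_a-\nu(o))_a$ at $\phi=1$. Its diagonal is at most $C/k$. Independently in each cell, draw an index $j\le r$ and then a centered Gaussian field $(\xi_a)$ with covariance $\eta\,\Omega_j\otimes K$. The errors are given by (3) and (4), with the following choices.

- Under the first hypothesis, $\phi=1$, the index $j$ has law $\pi$, and $\mu^*=\sum_e\sqrt{\eta\ell_e}\,Q_e$. The sum runs over the middle edges above the cell, and $\ell_e$ is the length of $e$. The $Q_e$ are independent with the Gauss–Hermite law on $t+1$ points, which shares its first $2t+1$ moments with $\mathcal N(0,1)$.
- Under the second, $\phi=1+\eta$, the index $j$ is uniform, and $\mu^*=0$.

Heights decrease geometrically along every path, so $|\mu^*|\le C\sqrt{\eta M^{-\rho}}$. For any $c_4$, this is at most $c_2b$ once $c_3$ is small. Moreover, $b^2k/\eta\asymp(N/(Mk))^\rho$ exceeds a positive power of $N$. The event $\max_a|\xi_a|>b$ therefore has probability smaller than any power of $1/N$. On this event we set $\xi=0$ in the cell. Both priors are now supported on (A1).

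After the phases have been replaced by uniform ones, the data of a cell are the sum of a *level* $\nu(o)+\mu^*$ and a *residual vector*. The residual vectors are independent of each other and of the levels. We compare the two parts separately.

*The levels.* There are at most $CM$ upper edges. By Pinsker's inequality, they contribute at most $C\eta\sqrt M=C\sqrt{c_4}$ to the total variation. On a middle edge we compare $Z+\sqrt\eta\,Q_e$ with $Z+\sqrt\eta\,Z'$, where $Z,Z'$ are independent standard Gaussian variables. A Taylor expansion of the Gaussian density in $L^1$ bounds their distance by $C\eta^{t+1}$. The total for the levels is at most $C\sqrt{c_4}+CN\eta^{t+1}$.

*The residual vectors.* Under the second hypothesis, write the variation inside the cell as $u+\sqrt\eta\,u'$, with $u,u'$ independent and $\mathcal N(0,K)$. Apart from the truncation, the residual vector has under both hypotheses the form
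$$(u_a+\zeta_{a0}+\epsilon'_a)_a.$$
Given $j$, the field $\zeta_a=(\zeta_{a0},\xi_a)$ is centered Gaussian. Its covariance is $\eta\,\Gamma_j\otimes K$ under the first hypothesis and $\eta(\Gamma_j+E)\otimes K$ under the second. By Wick's formula and Lemma 3, all moments of $\zeta$ up to order $2t+1$ agree.

Fix the phase. Let $p_\zeta$ be the density of $(\zeta_{a0}+\epsilon'_a)_a$ given $\zeta$, and let $T_\zeta$ be its Taylor polynomial of degree $2t+1$ at $\zeta=0$. Along the segment from $0$ to $\zeta$, Lemma 2 applies up to order $2t+2$ with $\alpha=C\omega\|\zeta\|_\infty$. Hence
$$\|p_\zeta-T_\zeta\|_1\le C(\omega\sqrt k\|\zeta\|_\infty)^{2t+2},\qquad \|T_\zeta\|_1\le C(1+\omega\sqrt k\|\zeta\|_\infty)^{2t+1}.$$
The first bound holds when $\max_a|\xi_a|\le b$. The second holds for all $\zeta$ by homogeneity, and it makes the truncation negligible by the Cauchy–Schwarz inequality.

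The expectation of $T_\zeta$ is the same under both hypotheses, and every fixed moment norm of $\|\zeta\|_\infty$ is $O(\sqrt{\eta L/k})$. The two laws of a residual vector are thus within $C(L^2\eta k)^{t+1}+N^{-3}=O(N^{-3})$.

Summing over the cells, the total distance is $C\sqrt{c_4}+o(1)$, which is below $1/2$ for small $c_4$. Therefore $\mathcal R_\phi\ge\eta/4\ge c(kL)^{-s/(1+2\rho)}$. ∎

#### Proof of Theorem 4

Use the family (4) with $t=1$ and with $k$ redefined as $\lceil5L\rceil^3$, so that $b\asymp L^{-2s}$. The individuals play the role of cells. Since $\Sigma\succeq I/B$, each $\nu_i$ contains its own independent $\mathcal N(0,1/B)$ component, to which Lemma 4 applies. The proof for $\beta$ is then unchanged.

For $\phi$, take $\xi=0$ and $\eta=cb^2/L$. Compare $\phi=1$ and offsets $\mu^*\sim\mathcal N(0,\eta\Sigma)$ with $\phi=1+\eta$ and zero offsets. For small $c$, all offsets are at most $c_2b$ with probability $1-o(1)$. Otherwise we set them to zero. With uniform phases, the two laws differ only through this truncation. Hence $\mathcal R_\phi\ge\eta/4$. ∎

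### 2.4 Numerical estimation

We now define the statistic of Lemma 1. Let $\Psi(-\infty)=0$, and let the Fourier transform of $\Psi'$ be real, even, smooth, supported in $[-1,1]$ and equal to $1$ near $0$. Then $\Psi$ is an entire function. Put
$$\kappa=1/(AB^2),\qquad J=\lceil C_1L\rceil,\qquad R=C_2\delta\sqrt L,\qquad w=C_3\delta/\sqrt L,$$
where the large constants $C_1,C_2,C_3$ are chosen in this order.

1. Run ordinary quantile regression on one daughter of the cell. Let $\tilde\theta$ be the lexicographically smallest solution.
2. Let $v$ be another daughter. Discarding fewer than $J$ measurements, divide it into $J$ groups $I_j$ of equal size $n_0$, in each of which the average of $x_ax_a^t$ is at least $I/(2B)$. Such a partition exists by Hoeffding's inequality for a random one, and we fix it from the design.
3. Write $\nu_a-\nu(v)=\sqrt\phi\,u_a$ below $v$, and simulate an independent copy $u'$ of $u$. For $y\in\mathbb C^d$, define
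$$P_j(y)=\frac1{n_0}\sum_{a\in I_j}x_a\left[\Psi\!\left(\frac{x_a^t(\tilde\theta+y)-Y_a-\mathrm i\sqrt{\phi'}\,u'_a}{w}\right)-\tau\right].$$
4. Regard each coordinate $P_{j,l}$ as a series in noncommuting variables $y_1,\dots,y_d$, with symmetric coefficient tensors. Every series has a unique decomposition $q=q(0)+\sum_ly_lD_lq$. Starting from $q_0=\lambda^ty$, compute
$$q_j=q_{j-1}-\kappa\sum_{l=1}^dP_{j,l}\,D_lq_{j-1},\qquad 1\le j\le J.\tag{5}$$
5. Let $Z$ be the average of $q_J(0)$ over the $J$ cyclic orderings of the groups. Return $\hat\theta=\lambda^t\tilde\theta+\operatorname{Re}Z$.

Recursion (5) subtracts multiples of functions whose means nearly vanish at the true parameter. It nearly preserves the mean value of the series there, while making the series almost constant. The groups need not share a distribution, because their estimating equations share a root. The imaginary noise cancels the phylogenetic variation below $v$.

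Only coefficients of degree at most $J$ affect $q_J(0)$. Given the derivatives of $\Psi$, the number of arithmetic operations is therefore polynomial in $N$ for fixed model constants. No integration over the random effects is needed.

## 3 Application to Grafen's covariance

Grafen (1989) gives a node with $n_v$ descendant species the height $((n_v-1)/(n-1))^\rho$. Suppose that every daughter contains a fixed positive fraction of the species of its parent, and that the $n_i$ are bounded. Then (A2) and (A3) hold for large $N$. If the species draw their covariates independently from a bounded law with nonsingular covariance, (A4) holds with probability tending to one, by Hoeffding's inequality and a union bound.

Asymmetric Laplace errors with scales $\sigma_i$ in a compact subset of $(0,\infty)$ satisfy (A1) with $s=2$ and a suitable $A$. Over the whole class $s=2$, the minimax rates are as follows.

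| Exponent | Variance $\phi$ | Slopes $\beta$ |
|---|---|---|
| $0<\rho<1/2$ | $(N^{\rho/(1+\rho)}\log N)^{-2/(1+2\rho)}$ | $(N^{\rho/(1+\rho)}\log N)^{-1}$ |
| $1/2\le\rho<1$ | $N^{-1/(2+2\rho)}$ | $(N^{\rho/(1+\rho)}\log N)^{-1}$ |
| $\rho\ge1$ | $N^{-1/(2+2\rho)}$ | $N^{-1/2}$ |

Alcaraz et al. (2024) use evenly spaced distances for three taxonomic levels. For fixed $\rho$, their matrix $\Sigma$ has eigenvalues bounded below. By Theorem 4, adding species with boundedly many specimens each cannot then give a polynomial rate over (A1).

## 4 Discussion

On a balanced phylogeny, the between-individual variance can be recovered without estimating any individual dispersion. Beyond the Gaussian rate, the accuracy is governed by one quantity: unknown error shapes can displace a local quantile by $(k\log N)^{-s/2}$ without being detected.

The lower bounds concern the full class (A1), and faster rates may be possible when the error shape is known. The exact rates assume a known balanced tree, a known exponent $\rho$, smoothness $s\ge2$ and errors independent of the random effects. We have not determined them for unbalanced trees, for rougher densities, or for dispersions that depend on $\nu$. The constants of Section 2.4 are chosen for the proofs, and we make no claim about efficiency constants or small-sample performance.

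## SUPPLEMENTARY MATERIAL

### Proof of Lemma 1

Put $z=\theta_v-\tilde\theta$, $V=u+\mathrm iu'$ and $\zeta=\sqrt\phi\,u+\mathrm i\sqrt{\phi'}\,u'$. The argument of $\Psi$ in $P_j$ is
$$\big(x_a^t(y-z)-\zeta_a-\epsilon_a\big)/w.$$
The pilot is translation equivariant, which proves the first assertion. Moreover $z$, $V$ and the errors below $v$ are independent. Write $\|\cdot\|_8$ for the $L^8$ norm over these errors, with $z$ and $\zeta$ fixed.

**The pilot.** With probability at least $1-N^{-4}$, all differences $\nu_a-\nu(v)$ in the cell are at most $C\delta\sqrt L$. Condition on them, and consider the average check loss of the pilot sample at $\theta_v+y$ minus its value at $\theta_v$. By (A1) and (A4), its mean is at least $c|y|^2-C\delta\sqrt L|y|$ for small $|y|$. Its summands are $B$-Lipschitz in $y$ and vanish at $0$.

Hoeffding's inequality on a $1/N$-net shows that this function is positive on a sphere of radius $C'\delta\sqrt L$, with probability at least $1-N^{-4}$. By convexity, $|z|\le C'\delta\sqrt L$. Hence, for any fixed $c_0\in(0,1)$ and large $C_2$, the event
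$$\mathcal G=\{|z|\le c_0R,\ \|V\|_\infty\le c_0R/4\}$$
has probability at least $1-N^{-3}$.

**Expansion of $P_j$.** By the Paley–Wiener theorem, $|\Psi'(x)|\le C_me^{|\operatorname{Im}x|}(1+|x|)^{-m}$ for every $m$. On every horizontal line, $\Psi'$ has integral $1$ and vanishing higher moments. Let
$$\tilde F_a(x)=\mathbb E\,\Psi\Big(\frac{x-\epsilon_a}w\Big)=\frac1w\int F_a(x')\,\Psi'\Big(\frac{x-x'}w\Big)dx'.$$
Taylor's formula for $F_a$ gives
$$|\tilde F_a(0)-\tau|\le Cw^s.\tag{6}$$
For complex $|x|\le C'R$ we also have
$$|\tilde F_a(x)-\tau-f_a(0)x|\le Ce^{C'R/w}R^2,$$
$$\Big|\Psi\Big(\frac{x-\epsilon_a}w\Big)-\mathbb 1_{\epsilon_a\le0}\Big|\le Ce^{C'R/w}\min(1,R/|\epsilon_a|).$$
Take $C'=B(2d^{3/2}+1)+1$, and take $C_3$ so large that $e^{C'R/w}\le\delta^{-1/10}$.

Fix $|z|\le c_0R$ and any complex $\zeta$ with $\|\zeta\|_\infty\le c_0R$. Write $P_j(y)=\Lambda_jy+m_j+r_j(y)$, where
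$$\Lambda_j=\frac1{n_0}\sum_{a\in I_j}f_a(0)x_ax_a^t,\qquad m_j=-\Lambda_jz-\frac1{n_0}\sum_{a\in I_j}x_a\big(f_a(0)\zeta_a+\tau-\mathbb 1_{\epsilon_a\le0}\big).$$
We have $\mathbb E\min(1,R/|\epsilon_a|)^2\le CR$. Rosenthal's inequality therefore gives, on the polydisc $\max_l|y_l|\le2dR$,
$$\|r_j(y)\|_8\le C\delta^{-1/10}\big(R^2+\sqrt{R/n_0}+n_0^{-7/8}\big)\le\delta^{4/3}.$$

For a series $q$ with coefficient tensors $q^{(l)}$, set $[q]=\sum_l|q^{(l)}|R^l$, using Euclidean norms. This norm is submultiplicative, it dominates $|q(y)|$ for $|y|\le R$, and $[D_lq]\le[q-q(0)]/R$. Cauchy's formula, applied to the $d^l$ entries of each tensor, yields $\|[r_{j,l}]\|_8\le2\delta^{4/3}$. Also $\|m_j\|_8\le C(c_0R+n_0^{-1/2})$.

**Contraction.** The part of (5) involving $\Lambda_j$ applies $I-\kappa\Lambda_j$ to the first index of each nonconstant tensor. This matrix has norm at most $1-1/(2A^2B^3)$. Thus step $j$ multiplies $[q-q(0)]$ by at most
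$$1-\frac1{2A^2B^3}+\frac\kappa R\sum_l\big(|m_{j,l}|+[r_{j,l}]\big).$$
This factor is independent of $q_{j-1}$. For small $c_0$ and large $C_2$, its $L^8$ norm is at most $\varrho=1-1/(4A^2B^3)$. Therefore
$$\|[q_j-q_j(0)]\|_8\le R\varrho^j.\tag{7}$$
We choose $C_1$ so that $\varrho^J\le N^{-s}$.

**Linearization.** Let $\lambda_0=\lambda$ and $\lambda_j=(I-\kappa\Lambda_j)\lambda_{j-1}$, and write $q_j=q_j(0)+\lambda_j^ty+e_j$. The same estimate gives
$$\|[e_j]\|_8\le\varrho\|[e_{j-1}]\|_8+C\varrho^{j-1}\delta^{4/3},$$
so $\|[e_j]\|_8\le Cj\varrho^j\delta^{4/3}$. Consequently $q_j(0)-q_{j-1}(0)$ equals $-\kappa\lambda_{j-1}^tm_j$, up to $Cj\varrho^j\delta^{4/3}$ in $L^8$.

Now $\kappa\sum_j\Lambda_j\lambda_{j-1}=\lambda-\lambda_J$. Summing over $j$ and averaging over the cyclic orderings, we obtain
$$Z=\lambda^tz+\sum_a\alpha_a\big(f_a(0)\zeta_a+\tau-\mathbb 1_{\epsilon_a\le0}\big)+O_{L^8}(\delta^{4/3}).\tag{8}$$
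The weights $\alpha_a$ are real and deterministic. Each group occupies each position once, so $|\alpha_a|\le C/(Jn_0)\le C/k$. Moreover $\sum_a\alpha_af_a(0)x_a=\lambda+O(N^{-s})$, so $\sum_a\alpha_a^2\ge c/k$.

Define
$$\Delta=\lambda^t(\theta_v-\theta_o)+(\operatorname{Re}Z-\lambda^tz)\mathbb 1_{\mathcal G}.$$
It equals $\hat\theta-\lambda^t\theta_o$ on $\mathcal G$. By (8), up to $o(\delta)$ in $L^8$, it is the sum of a centered Gaussian variable of variance $O(\delta^2)$ and the independent variable $\sum_a\alpha_a(\tau-\mathbb 1_{\epsilon_a\le0})$. This gives the bounds on $\mathbb E\Delta^8$ and $\operatorname{Var}\Delta$.

**The bias.** Let $\Phi(\zeta)$ be the expectation of $Z$ over the errors below $v$, with $z$ fixed. It is holomorphic in $\zeta$. By independence of the groups, the expected series $\bar q_j$ satisfy (5) with the expected functions $\bar P_j$.

At $\zeta=0$, (6) gives $|\bar P_j(z)|\le Cw^s$. Evaluating the recursion at $y=z$ and using (7), we get
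$$|\bar q_j(z)-\bar q_{j-1}(z)|\le Cw^s\varrho^{j-1},\qquad |\bar q_J(z)-\bar q_J(0)|\le R\varrho^J.$$
Since $\bar q_0(z)=\lambda^tz$, it follows that $|\Phi(0)-\lambda^tz|\le Cw^s$.

Finally, write $\zeta=\sigma_+V+\sigma_-\bar V$, with $\sigma_\pm=(\sqrt\phi\pm\sqrt{\phi'})/2$. By (8), the function
$$\Phi(\zeta)-\lambda^tz-\sum_a\alpha_af_a(0)\zeta_a$$
is bounded by $C\delta^{4/3}$ on $\|\zeta\|_\infty\le c_0R$. On $\mathcal G$, this bound remains valid when $\sigma_-$ ranges over the complex unit disc. The Schwarz lemma gives
$$\Phi(\zeta)=\Phi(\sigma_+V)+\sigma_-\sum_a\alpha_af_a(0)\bar V_a+O\big(|\phi-\phi'|\delta^{4/3}\big).$$
Given $z$ and $\mathcal G$, the law of $V$ is invariant under multiplication by complex numbers of modulus one. The linear term thus has mean zero, and $\Phi(\sigma_+V)$ has mean $\Phi(0)$ by the mean value property. Since $\theta_v-\theta_o$ is centered and $w\asymp(kL)^{-1/2}$, the bound on $\mathbb E\Delta$ follows. ∎

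### Proof of Lemma 2

By Leibniz's rule, $\partial_u^j\prod_ap_a/\prod_ap_a=j!\sum_IW_I$. Here $W_I$ is the sum of the products $\prod_{a\in I}\partial_u^{i_a}p_a/(i_a!\,p_a)$ over positive integers $(i_a)_{a\in I}$ with sum $j$.

Each factor is centered under $p_a$, so the $W_I$ are orthogonal under $\prod_ap_a$. Since $i!\le j^{i-1}$ for $1\le i\le j$, we have $|W_I|\le(2\alpha)^jj^{j-|I|}$. The square of the required norm is therefore at most
$$(j!)^2(2\alpha)^{2j}\sum_{m=1}^j\frac{k^m}{m!}j^{2(j-m)}\le j!\,(2\alpha)^{2j}\sum_{m=1}^jk^mj^{3(j-m)}\le(4\alpha)^{2j}(jk)^j.\qquad∎$$

### Proof of Lemma 3

Suppose that a polynomial $P$ of degree at most $t$ vanishes at every $\Gamma(\Omega,v)$. By polynomial continuation, it also vanishes when $\Omega$ is any symmetric matrix. It thus vanishes at every symmetric matrix having a null vector of the form $(1,-v)$.

A generic symmetric matrix $\Gamma$ of order $t+1$ has $t+1$ distinct eigenvalues, with eigenvectors whose first coordinates are nonzero. The polynomial $x\mapsto P(\Gamma-xI)$ then has $t+1$ roots, so it is zero. Hence $P=0$.

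The evaluations at the matrices $\Gamma(\Omega,v)$ therefore span the dual of the space of polynomials of degree at most $t$. Choose a basis among them, given by $\Gamma_1,\dots,\Gamma_r$. In this basis, the functional $P\mapsto r^{-1}\sum_jP(\Gamma_j+xE)$ has coordinates $\pi_j(x)$ that tend to $1/r$ as $x\to0$. They are positive for some $x>0$, and taking $P=1$ shows that they sum to one. Dividing every $\Omega_j$ by $x$ concludes the proof. ∎

### Proof of Lemma 4

Put $W_a(\psi)=bS_0(\psi)+\gamma'\langle\xi_a,S(\psi)\rangle$. The density of $\epsilon'_a$ is $p_a(x,\omega x+\vartheta)$, where
$$p_a(x,\psi)=g(x)+\chi'(x)W_a(\psi)+\omega\chi(x)W_a'(\psi).$$
At fixed $\psi$, we have $|\partial_x^ip_a|\le C^i(i!)^2p_a$. Let $\varphi$ be the density of $U$, and define
$$\Pi(u,\psi;y)=\varphi(u)\prod_ap_a(y_a-u,\omega y_a+\psi).$$
The density of $(U+\epsilon'_a)_a$ is $\int\Pi(u,\vartheta-\omega u;y)\,du$.

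For every $(u,\psi)$, each factor of the product is a probability density in $y_a$, so Lemma 2 applies. We also have $\|\varphi^{(i)}\|_1\le(C\sqrt{ik})^i$. With $j=\lceil5L\rceil$, Leibniz's rule gives
$$\iint|\partial_u^j\Pi(u,\psi;y)|\,du\,dy\le(C\sqrt{jk})^j.$$

Expand $\Pi=\sum_l\Pi_l(u;y)e^{\mathrm il\psi}$. The density of $(U+\epsilon'_a)_a$ becomes
$$\sum_le^{\mathrm il\vartheta}\int\Pi_l(u;y)e^{-\mathrm il\omega u}\,du.$$
The term $l=0$ is its average over $\vartheta$. After $j$ integrations by parts, the other terms have total $L^1$ norm at most
$$\sum_{l\ne0}\Big(\frac{C\sqrt{jk}}{|l|\omega}\Big)^j\le4e^{-j}\le N^{-4},$$
provided that $C_0$ is large enough. ∎
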